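# Sharp Step Sizes and Iteration Complexity of the Doubly Stochastic Primal-Dual Coordinate Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the guarantee of Yu, Lin and Yang for their doubly stochastic primal-dual coordinate (DSPDC) method can be improved. Suppose one primal and one dual coordinate are updated per iteration. For every data matrix $A$, we find the iteration complexity under the best sampling probabilities and step sizes, up to an absolute constant. It is governed by the minimum of $\sum_{ij}A_{ij}^2/(\pi_i\omega_j)$ over probability vectors $\pi,\omega$. For uniform sampling, we replace the maximal submatrix norm in the step-size rule by a smaller, computable constant. We show that the product of the step sizes can then be doubled asymptotically. This factor is sharp on every nonsingular matrix with equal row norms and equal column norms. On such matrices, under any tuning, DSPDC is slower than the deterministic primal-dual method by the square root of the stable rank.

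## 1 Introduction

We study the bilinear saddle-point problem
$$\min_{x\in\mathbb R^p}\max_{y\in\mathbb R^n}\Big\{\sum_{j=1}^pg_j(x_j)+\frac1ny^TAx-\frac1n\sum_{i=1}^n\phi_i^*(y_i)\Big\},\tag{1}$$
the primal-dual form of regularized empirical risk minimization with losses $\phi_i$. Throughout, $n,p\ge2$ and $A$ has no zero row or column.

**Assumption 1.** Each $g_j$ is $\lambda$-strongly convex and each $\phi_i^*$ is $\gamma$-strongly convex. These functions are closed and proper, and may take the value $+\infty$.

The DSPDC method of Yu, Lin and Yang [1] updates $m$ dual and $q$ primal coordinates per iteration, chosen uniformly. Put $N=n/m$, $P=p/q$ and $\mu=\sqrt{n\lambda\gamma}$. They prove that $O(T_\Lambda\log(1/\epsilon))$ iterations give mean squared error $\epsilon$, where
$$T_\Lambda=\max\{N,P\}+NP\sqrt\Lambda/\mu .\tag{2}$$
The parameter $\Lambda$ sets the step sizes. It must be at least $\Lambda_{q,m}$, the largest squared spectral norm of an $m\times q$ submatrix of $A$. They also mention that non-uniform sampling can lower the complexity.

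Our contributions are the following.

- For $m=q=1$ and **every** matrix, we give matching upper and lower bounds on the complexity of DSPDC over all sampling probabilities and coordinate-wise step sizes.
- For uniform sampling, we replace $\Lambda_{q,m}$ by a smaller constant $\bar\Lambda$. When the sampled fractions are small, $\Lambda\approx\bar\Lambda/2$ is still safe for all problems satisfying Assumption 1.
- We prove that the factor $1/2$ is sharp, and that retuning the extrapolation parameter gains little more.

**Notation.** We write $A_i$ and $A^j$ for rows and columns, and $A\circ A$ for the entrywise square. The pair $(x,y)$ is denoted by $z$, and $z^\star$ is the saddle point. The *stable rank* is $\operatorname{sr}(A)=\|A\|_F^2/\|A\|_2^2$. A matrix is *balanced* if its rows have equal norms and its columns have equal norms.

**Paper Outline.** Section 2 reviews earlier work and Section 3 summarizes the results. Section 4 treats arbitrary sampling, Section 5 gives sharp constants for uniform sampling, and Section 6 concludes. The proofs are in the appendices.

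## 2 Related Work

The deterministic method of Chambolle and Pock [2] solves (1) in $O((1+\|A\|_2/\mu)\log(1/\epsilon))$ full updates. SPDC [3] and SPDHG [4] sample one of the two variables, and both allow non-uniform probabilities. The analysis of SPDHG uses expected separable overapproximation (ESO) inequalities [5].

The closest work after [1] is by Xiao and Liu [6]. They analyze the doubly stochastic iteration without strong convexity. Their step-size condition again involves the maximal submatrix norm. They remark that ESO inequalities would extend it to non-uniform sampling, and report that doubling both step sizes works well in experiments. Neither paper proves that its condition is necessary. For the deterministic method, the sharp condition with coupling operator $L$ and extrapolation $\theta>1/2$ is $\tau\sigma\|L\|^2<4/(1+2\theta)$ [7].

Lower bounds for classes of algorithms are known for finite sums [8, 9] and multiblock saddle-point problems [10]. They use specially constructed instances. Our lower bounds concern one iteration scheme and hold matrix by matrix. They do not apply to differently structured coordinate methods such as [10, 11].

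We borrow the Lyapunov function of [1, 3], and the case $s\le1/2$ of Theorem 1 below is its routine combination with ESO. Two standard tools also appear: the second-moment operator of a random linear system [12], and coupling for iterated random contractions [13].

## 3 Summary of Results

As in [1], the parameters are constant in time and may depend on $(A,\lambda,\gamma)$. Given the parameters, let $r$ be the supremum of
$$\limsup_{t\to\infty}\big(\mathbb E\|z^{(t)}-z^\star\|^2\big)^{1/t}$$
over all starting points and all functions satisfying Assumption 1. The *complexity* is $T=1/(1-r)$, with $T=\infty$ if $r\ge1$. The duality gap dominates a multiple of the squared distance, so lower bounds on $T$ also apply to the gap. We ask two questions.

- *Which property of the data matrix determines the best attainable $T$?*
- *Under uniform sampling, how small can $\Lambda$ be in (2)?*

For the first question, Theorem 2 shows that the best complexity with $m=q=1$ is $\Theta(\max\{n,p\}+\Gamma(A)/\mu)$, where
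$$\Gamma(A)^2=\min_{\pi,\omega}\sum_{i,j}\frac{A_{ij}^2}{\pi_i\omega_j}.\tag{3}$$
The minimum is over positive probability vectors, and it is a convex program. Table 1 compares $\Gamma$ with the bound of [1].

| Matrix | Bound of [1] | True value, $\Gamma(A)$ | Deterministic method [2] |
|---|---|---|---|
| General | $np\sqrt{\Lambda_{1,1}}$ | (3) | $(n+p)\lVert A\rVert_2$ |
| Balanced | $np\sqrt{\Lambda_{1,1}}$ | $\sqrt{np}\,\lVert A\rVert_F$ | $(n+p)\lVert A\rVert_2$ |
| Hadamard | $n^2$ | $n^2$ | $n^{3/2}$ |
| Identity | $n^2$ | $n^{3/2}$ | $n$ |
| $A_{ij}=1/(ij)$, $n=p$ | $n^2$ | $\log^2n$ | $n$ |

*Table 1: Coefficient of $\mu^{-1}\log(1/\epsilon)$ in the number of coordinate updates, up to constants.*

For the second question, take $m=q=1$ and any balanced nonsingular $n\times n$ matrix. Theorem 3 shows that the smallest safe $\Lambda$ is
$$\Big(\frac12+o(1)\Big)\frac{\|A\|_F^2}{n^2}\qquad(n\to\infty),$$
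whatever the spectrum of $A$. By Theorem 4, the best tuning has $T=c\,n\|A\|_F/\mu$ as $\mu\to0$, with $0.649-o(1)\le c\le0.708+o(1)$.

## 4 DSPDC with Arbitrary Sampling

### 4.1 Algorithm and Convergence Properties

> **Algorithm 1 (DSPDC with arbitrary sampling).** Choose step sizes $\sigma_i,\tau_j>0$ and $\rho\ge0$, and set $\bar x^{(0)}=x^{(0)}$. In iteration $t$, draw fresh independent sets $I_t,J_t$ from fixed distributions with $\Pr(i\in I_t)=\pi_i>0$ and $\Pr(j\in J_t)=\omega_j>0$. Leave unsampled coordinates of $x,y$ unchanged, and compute
> $$\begin{aligned}y_i^{(t+1)}&=\operatorname{prox}_{\sigma_i\phi_i^*/n}\big(y_i^{(t)}+\tfrac{\sigma_i}n\langle A_i,\bar x^{(t)}\rangle\big)&&(i\in I_t),\\ \bar y_i^{(t+1)}&=y_i^{(t)}+(y_i^{(t+1)}-y_i^{(t)})/\pi_i&&(\text{all }i),\\ x_j^{(t+1)}&=\operatorname{prox}_{\tau_jg_j}\big(x_j^{(t)}-\tfrac{\tau_j}n\langle A^j,\bar y^{(t+1)}\rangle\big)&&(j\in J_t),\\ \bar x_j^{(t+1)}&=x_j^{(t+1)}+\rho\,(x_j^{(t+1)}-x_j^{(t)})/\omega_j&&(\text{all }j).\end{aligned}$$

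Uniform sampling with common step sizes gives the method of [1], whose extrapolation parameter is $\theta=\rho P$.

Let $B_{ij}=\sqrt{\sigma_i\tau_j}A_{ij}/n$. Let $s$ be the least number such that, for all vectors $a,b$,
$$\mathbb E\Big\|\sum_{i\in I_t}\frac{a_i}{\pi_i}B_i\Big\|^2\le s^2\|a\|^2,\qquad\mathbb E\Big\|\sum_{j\in J_t}\frac{b_j}{\omega_j}B^j\Big\|^2\le s^2\|b\|^2.\tag{4}$$
Put $d_i=\sigma_i\gamma/n$ and $d_j'=\tau_j\lambda$. Let $1/M$ be the largest of all the $\pi_i$ and $\omega_j$, and let $\epsilon_M=\sqrt{\log(2M)/M}$.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Suppose $\rho<1$ and*
$$\frac1{1-\rho}\ge\max_{i,j}\Big\{\frac1{\pi_i}+\frac1{2d_i\pi_i},\ \frac1{\omega_j}+\frac1{2d_j'\omega_j}\Big\},\qquad s^2\le\max\Big\{\frac14,\ \frac12-c_0\epsilon_M\Big\}.\tag{5}$$
*Then $\mathbb E\|z^{(t)}-z^\star\|_*^2\le3\rho^t\|z^{(0)}-z^\star\|_*^2$ for all $t$, where*
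$$\|z\|_*^2=\sum_i\frac{1+2d_i}{\pi_i\sigma_i}y_i^2+\sum_j\frac{1+2d_j'}{\omega_j\tau_j}x_j^2 .$$

**Remark 1.** Young's inequality, as used in [1, 6], gives $s^2\le1/4$. To reach $1/2$, we use that the iterate hardly moves during $O(\log M)$ iterations, while the distribution of the increments settles. The means in the two cross terms then cancel, and only covariances remain. The proof is unchanged if coordinates are replaced by blocks.

### 4.2 Optimal Complexity for Every Data Matrix

**Theorem 2.** *Let $I_t$ and $J_t$ be singletons. For every $A,\lambda,\gamma$, the infimum $T^\star$ of the complexity over all $\pi,\omega,\sigma,\tau$ and all $\rho\ge1/2$ satisfies*
$$\max\Big\{n,\ p,\ \frac{\Gamma(A)}{7\mu}\Big\}\le T^\star\le2\max\{n,p\}+\frac{3\,\Gamma(A)}\mu .$$
*The upper bound is attained by averaging the minimizers of (3) with the uniform distributions.*

The range $\rho\ge1/2$ includes the extrapolations used in [1] and [6]. Theorem 4 treats smaller values.

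The reason for the lower bound is as follows. Extrapolation magnifies each increment and feeds it into the next sampled coordinate. On a suitable submatrix, this multiplies the variance of the increments by order $\|B\|_F^2$ at each half-step. Stability therefore limits the Frobenius norm of $B$.

### 4.3 Consequences for Factorized Data

If $A$ has rank $d$, then
$$\sum_{ij}|A_{ij}|\le\Gamma(A)\le\min\Big\{\sqrt{np}\,\|A\|_F,\ \sqrt d\sum_{ij}|A_{ij}|\Big\}.\tag{6}$$
Moreover, $\Gamma(A)=\sqrt{np}\,\|A\|_F$ for balanced $A$. Both facts are proved in Section A.3.

Given a rank-$d$ factorization, a DSPDC iteration costs $O(d)$ [1], and a deterministic iteration costs $O((n+p)d)$. For balanced data with $n\ge p$, the ratio of the leading terms of the two total costs is of order $\sqrt{p\operatorname{sr}(A)/n}$. So on ill-conditioned problems with $p\operatorname{sr}(A)\gg n$, the deterministic method is faster, whatever probabilities and step sizes DSPDC uses.

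## 5 Sharp Constants for Uniform Sampling

### 5.1 The Smallest Safe Scale Constant

We return to uniform subsets of sizes $m,q$ and common step sizes. The parameter rule of [1] is
$$\tau\sigma=\frac{n^2}{4NP\Lambda},\qquad P+\frac P{2\tau\lambda}=N+\frac{nN}{2\sigma\gamma},\qquad\rho=1-\frac1{T_\Lambda}.\tag{7}$$
Let $\Lambda_{\rm rule}$ be the infimum of those $\Lambda$ for which (7) gives $T<\infty$ for all $\lambda,\gamma$. With $\nu=\frac{n-m}{n-1}$ and $\nu'=\frac{p-q}{p-1}$, define
$$\bar\Lambda=\max\Big\{\frac{\|\nu\operatorname{Diag}(AA^T)+(1-\nu)AA^T\|_2}P,\ \frac{\|\nu'\operatorname{Diag}(A^TA)+(1-\nu')A^TA\|_2}N\Big\}.$$
Computing $\bar\Lambda$ takes two eigenvalue computations and no search over submatrices. For $m=q=1$ it equals $\max\{\Lambda_{p,1}/p,\Lambda_{1,n}/n\}$, which is $\|A\|_F^2/(np)$ when $A$ is balanced.

**Theorem 3.**

*(a) We have $\bar\Lambda\le\Lambda_{q,m}$. If $\Lambda\ge\min\{1,\frac12+2c_0\epsilon_M\}\bar\Lambda$, where $M=\min\{N,P\}$, then (7) satisfies (5). In particular $T\le T_\Lambda$.*

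*(b) For every $A$,*
$$\Lambda_{\rm rule}\ge\max\Big\{\frac{\|A\|_2^2}{8NP},\ \frac14\sqrt{\frac{\nu\nu'(1-1/N)}{NP}}\,\|A\circ A\|_2\Big\}.$$

*(c) If $m=q=1$ and $A$ is square, balanced and nonsingular, then $\Lambda_{\rm rule}\ge\frac12(1-\frac1n)\bar\Lambda$.*

*If $\Lambda$ is below the bound in (b) or (c) and $\mu$ is small enough, the mean squared error grows exponentially on some instance.*

For balanced $A$, we have $\bar\Lambda\le(\max\{m,q\}\|A\|_F^2+mq\|A\|_2^2)/(np)$. Also $\|A\circ A\|_2\ge\|A\|_F^2/\sqrt{np}$. Hence $\bar\Lambda/20\le\Lambda_{\rm rule}\le\bar\Lambda$ for balanced matrices of any shape and rank, provided $m=q\le\min\{n,p\}/2$.

**Remark 2.** For $m=q=1$, [1] suggests taking $\Lambda$ proportional to $\Lambda_{p,1}/p$ in practice. Part (a) justifies this for balanced data, but it can fail otherwise. Let $A$ have an intercept column of ones and all other entries $p^{-1/2}$. Then $\Lambda_{p,1}/p<2/p$, while (b) requires $\Lambda\ge1/(4\sqrt{2p})$.

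**Remark 3.** Up to exchanging the two variables, the method of [6] is Algorithm 1 with $\rho=1$. On a Hadamard matrix with $m=q=1$, their condition reads $s<1/2$, and their experimental choice is $s=1$. For the bilinear game with the $2\times2$ Hadamard matrix, the method diverges in mean square whenever $s\ge0.83$. For large Hadamard matrices, it diverges at any fixed $s>1/\sqrt2$. See Section B.4.

### 5.2 Arbitrary Tuning

Let $T_{\rm unif}$ be the infimum of $T$ over all $\theta\ge0$ and $\tau,\sigma>0$. The best constant that any tuning achieves in the leading term of (2) is
$$\Lambda_{\rm tuned}=\liminf_{\mu\to0}\Big(\frac{\mu\,T_{\rm unif}}{NP}\Big)^2 .$$
Every $\Lambda$ allowed in Theorem 3(a) is an upper bound on $\Lambda_{\rm tuned}$.

**Theorem 4.**

*(a) Suppose $A$ has a nonsingular square submatrix whose rows and columns all have squared norm at least $\beta$. Then*
$$\Lambda_{\rm tuned}\ge\frac{(N+P-2)\min\{\nu,\nu'\}\,\beta}{8NP}.$$

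*(b) In the setting of Theorem 3(c), $\Lambda_{\rm tuned}\ge\frac{27}{64}(1-\frac1n)^2\bar\Lambda$.*

For $m=q=1$, part (a) gives $\Lambda_{\rm tuned}\ge\Lambda_{1,1}/8$ on every full-rank sign matrix. For balanced nonsingular square matrices, it gives $\Lambda_{\rm tuned}\ge\bar\Lambda/32$ whenever $m,q\le n/2$ and $\min\{m,q\}\le\operatorname{sr}(A)$.

## 6 Conclusion

With single-coordinate updates, $\Gamma(A)$ determines the best complexity of DSPDC on every matrix. Under uniform sampling, the scale constant of [1] can be lowered to about $\bar\Lambda/2$, and in general no further.

All our lower bounds are in mean square and assume constant parameters. We have not determined $\Lambda_{\rm rule}$ for strongly unbalanced matrices, or the effect of weak extrapolation on low-rank data. The gap between $27/64$ and $1/2$ for $\Lambda_{\rm tuned}$ also remains open.

## A Convergence Analysis

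### A.1 Some technical lemmas

For a random vector, write $|X|=(\mathbb E\|X\|^2)^{1/2}$. Let $\Pi=\operatorname{diag}(\pi)$ and $\Omega=\operatorname{diag}(\omega)$, and let $\mathbf 1_I$ be the projection onto the coordinates in $I$.

Move $z^\star$ to the origin, divide $y_i$ by $\sqrt{\sigma_i}$, and divide $x_j$ by $\sqrt{\tau_j}$. Absorbing linear terms into the separable functions turns Algorithm 1 into
$$\begin{aligned}a_t&=\operatorname{prox}_f(y_t+Bx_t+\rho h_t)-y_t,&u_t&=\mathbf 1_{I_t}a_t,&y_{t+1}&=y_t+u_t,\\ b_t&=\operatorname{prox}_{\tilde g}(x_t-B^Ty_t+k_t)-x_t,&v_t&=\mathbf 1_{J_t}b_t,&x_{t+1}&=x_t+v_t.\end{aligned}$$
Here $h_t=B\Omega^{-1}v_{t-1}$, $k_t=-B^T\Pi^{-1}u_t$ and $v_{-1}=b_{-1}=0$. The functions $f,\tilde g$ are separable and minimized at $0$, with strong convexity moduli $d_i,d_j'$. We keep the symbol $\|\cdot\|_*$ for the norm in the new variables, so $\|z\|_*^2\ge M\|z\|^2$.

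Applying (4) to $b_{t-1}$, $a_t$, $a_t-\Pi a_t$ and $\Pi a_t$ gives
$$|h_t|\le s|b_{t-1}|,\quad|k_t|\le s|a_t|,\quad|k_t+B^Tu_t|\le s|a_t|,\quad|B^Tu_t|\le s|a_t|/M.\tag{8}$$
Jensen's inequality gives $\|B\|_2\le s$, and (5) gives $1-\rho\le1/M$. A proximal map and its complement are both nonexpansive. Hence $\operatorname{prox}(y+w)-y$ is 1-Lipschitz in each of $y$ and $w$.

Define $V_t=\mathbb E[\|z_t\|_*^2+2\langle y_t,h_t\rangle]$ and $D_t=|a_t|^2+|b_t|^2$.

**Lemma 1.** *Under (5),*
$$V_{t+1}\le\rho V_t-D_t+2\rho\,\mathbb E\langle a_t,h_t\rangle+2\,\mathbb E\langle b_t,k_t+B^Tu_t\rangle .$$

*Proof.* Drop the index $t$. Optimality of the proximal step and strong convexity give
$$(1+2d_i)(y_i+a_i)^2\le y_i^2-a_i^2+2(Bx+\rho h)_i(y_i+a_i).$$
The new value of $y_i^2$ has conditional mean $\pi_i(y_i+a_i)^2+(1-\pi_i)y_i^2$. By (5), $\frac{1+2d_i}{\pi_i}-2d_i\le\rho\frac{1+2d_i}{\pi_i}$. Summing these relations and their primal analogues,
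$$\mathbb E\|z_{t+1}\|_*^2\le\rho\,\mathbb E\|z_t\|_*^2-D_t+2\mathbb E\langle Bx+\rho h,y+a\rangle+2\mathbb E\langle k-B^Ty,x+b\rangle .$$
The inner products involving $x$ cancel, since $k$ has conditional mean $-B^Ta$. Finally, $\mathbb E\langle B^Ty,b\rangle=\mathbb E\langle y_{t+1},h_{t+1}\rangle-\mathbb E\langle B^Tu,b\rangle$. ∎

**Lemma 2.** *Assume (5), and let $\ell=\lceil\log_2M\rceil+1\le M$. For $t\ge\ell$, with $S_t=\sum_{r=t-\ell}^tD_r$,*
$$\mathbb E\langle a_t,h_t\rangle+\mathbb E\langle b_t,k_t\rangle\le s^2(|a_t|^2+|b_{t-1}|^2)+47\sqrt{S_t/M}\,(|a_t|+|b_{t-1}|).$$

*Proof.* Put $t_0=t-\ell$, and condition on the samples before iteration $t_0$. All expectations and laws below are conditional. The unconditional claim then follows by Cauchy–Schwarz. Let $\varepsilon=\sqrt{S_t/M}$.

*The iterate moves little.* For $t_0<r\le t$, the difference $y_r-y_{t_0}$ is the sum of a martingale with increments $u_j-\Pi a_j$ and the drift $\sum_j\Pi a_j$. Their norms are at most $\varepsilon$ and $\sqrt{\ell S_t}/M\le\varepsilon$. So $|y_r-y_{t_0}|\le2\varepsilon$, and likewise $|x_r-x_{t_0}|\le2\varepsilon$. Consider the fixed nonexpansive maps
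$$F(h)=\operatorname{prox}_f(y_{t_0}+Bx_{t_0}+h)-y_{t_0},\qquad G(k)=\operatorname{prox}_{\tilde g}(x_{t_0}-B^Ty_{t_0}+k)-x_{t_0}.$$
Since $(1-\rho)|h_r|\le\varepsilon$, we obtain
$$|a_r-F(h_r)|\le5\varepsilon,\qquad|b_r-G(k_r)|\le5\varepsilon .\tag{9}$$

*The law of the increments settles.* Let
$$\Psi(b;J,I)=G\big(-B^T\Pi^{-1}\mathbf 1_IF(B\Omega^{-1}\mathbf 1_Jb)\big).$$
By (4), $|\Psi(b)-\Psi(b')|\le s^2|b-b'|\le\frac12|b-b'|$ whenever the samples $(J,I)$ are independent of $(b,b')$. By (4) and (9), $|b_r-\Psi(b_{r-1};J_{r-1},I_r)|\le10\varepsilon$.

Let $W_r$ be the quadratic Wasserstein distance between the laws of $b_r$ and $b_{r-1}$. Couple these laws optimally and apply $\Psi$ with common fresh samples. This gives $W_{r+1}\le W_r/2+20\varepsilon$ for $t_0<r<t$. As $W_{t_0+1}\le2\sqrt{S_t}$, it follows that
$$\|\mathbb Eb_t-\mathbb Eb_{t-1}\|\le W_t\le42\varepsilon .\tag{10}$$

*The means cancel.* Nonexpansiveness gives
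$$\mathbb E\langle F(h_t),h_t-\mathbb Eh_t\rangle=\mathbb E\langle F(h_t)-F(\mathbb Eh_t),h_t-\mathbb Eh_t\rangle\le|h_t|^2,$$
and similarly for $G$. We have $\mathbb Eh_t=B\,\mathbb Eb_{t-1}$ and $\mathbb Ek_t=-B^T\mathbb Ea_t$. Together with (9), this yields
$$\begin{aligned}\mathbb E\langle a_t,h_t\rangle&\le\langle\mathbb Ea_t,B\,\mathbb Eb_{t-1}\rangle+|h_t|^2+5\varepsilon|h_t|,\\ \mathbb E\langle b_t,k_t\rangle&\le-\langle\mathbb Ea_t,B\,\mathbb Eb_t\rangle+|k_t|^2+5\varepsilon|k_t|.\end{aligned}$$
Add the two lines and use (8) and (10). ∎

### A.2 Proof of Theorem 1

Suppose first that $s\le1/2$. Lemma 1, (8) and Young's inequality give
$$V_{t+1}+\tfrac12|b_t|^2\le\rho\big(V_t+\tfrac12|b_{t-1}|^2\big),\qquad V_t+\tfrac12|b_{t-1}|^2\ge\tfrac12\mathbb E\|z_t\|_*^2 .$$
The claim follows, since $V_0=\|z_0\|_*^2$.

Otherwise $1/4<s^2\le1/2-c_0\epsilon_M$. By taking $c_0$ large, we may assume that $M$ exceeds any given absolute constant.

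We first bound the initial iterations. Let $Z=\max_{t\le\ell}|z_t|$ and $K=\max_{t<\ell}\max\{|a_t|,|b_t|\}$. The Lipschitz bounds give $K\le2Z+sK$, so $K\le7Z$. Also $Z\le\|z_0\|+2\ell K/\sqrt M$, so $K\le14\|z_0\|$ for large $M$. Since $\rho^{-\ell}\le4$, the cross terms of Lemma 1 for $t<\ell$, weighted by $\rho^{-t-1}$, total $O(\ell/M)V_0\le V_0/2$.

For $t\ge\ell$, the cross terms of Lemma 1 differ from twice the left side of Lemma 2 by $O(1/M)(D_t+D_{t-1})$. Therefore
$$V_{t+1}\le\rho V_t-D_t+2s^2(|a_t|^2+|b_{t-1}|^2)+O(\epsilon_M)\,(D_t+D_{t-1}+S_t/\ell).$$
Divide by $\rho^{t+1}$ and sum. We have $\rho^{-1}=1+O(1/M)$ and $\rho^{-\ell}\le4$, and each $D_r$ occurs in at most $\ell+1$ of the sums $S_t$. Thus, for every $t$,
$$\rho^{-t}V_t\le\tfrac32V_0-\big(1-2s^2-O(\epsilon_M)\big)\sum_{r<t}\rho^{-r-1}D_r .$$
For large $c_0$ the bracket is at least $1/M$, so $V_t+|b_{t-1}|^2/M\le\frac32\rho^tV_0$. Since $2|y_t||h_t|\le\frac M2|y_t|^2+|b_{t-1}|^2/M$, the left side is at least $\frac12\mathbb E\|z_t\|_*^2$. ∎

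### A.3 The remaining upper bounds

**Upper bound in Theorem 2.** The objective in (3) is convex and tends to infinity at the boundary. Its minimizers $(\pi^*,\omega^*)$ are characterized by the Lagrange conditions
$$\sum_j\frac{A_{ij}^2}{(\pi_i^*)^2\omega_j^*}=\Gamma^2\quad\text{for all }i,\qquad\sum_i\frac{A_{ij}^2}{\pi_i^*(\omega_j^*)^2}=\Gamma^2\quad\text{for all }j.$$
Take $\pi_i=(\pi_i^*+1/n)/2$ and $\omega_j=(\omega_j^*+1/p)/2$. Choose step sizes with $2d_i\pi_i=2d_j'\omega_j=\mu/(3\Gamma)$. Then $B_{ij}^2=A_{ij}^2/(36\Gamma^2\pi_i\omega_j)$, so
$$s^2=\max_{i,j}\{\|B_i\|^2/\pi_i,\ \|B^j\|^2/\omega_j\}\le8/36 .$$
Theorem 1 applies with $1/(1-\rho)=2\max\{n,p\}+3\Gamma/\mu$. ∎

**Proof of (6).** The lower bound is Cauchy–Schwarz. Uniform probabilities give $\sqrt{np}\|A\|_F$, and they satisfy the Lagrange conditions when $A$ is balanced.

By Auerbach's lemma, the column space of $A$ has a basis $\xi_1,\dots,\xi_d$ with $\|\xi_k\|_1=1$ in which each coefficient of a vector is bounded by that vector's $\ell_1$ norm. Put $\pi_i=\frac1d\sum_k|\xi_k(i)|$. Then $|A_{ij}|\le d\pi_i\|A^j\|_1$, so $\sum_iA_{ij}^2/\pi_i\le d\|A^j\|_1^2$. Now take $\omega_j$ proportional to $\|A^j\|_1$. ∎

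**Proof of Theorem 3(a).** The inclusion probabilities of pairs give
$$N\,\mathbb E\|A^T\mathbf 1_Ia\|^2=\nu\sum_i\|A_i\|^2a_i^2+(1-\nu)\|A^Ta\|^2,\tag{11}$$
with a symmetric formula for $J$. Dividing the left side by $P$ gives $N\,\mathbb E\|\mathbf 1_JA^T\mathbf 1_Ia\|^2$, which is at most $\Lambda_{q,m}\|a\|^2$. Hence $\bar\Lambda\le\Lambda_{q,m}$.

Under (7), formula (11) gives $s^2=\bar\Lambda/(4\Lambda)$, and the second condition in (5) follows. The common value $L$ of the two sides of the middle equation in (7) satisfies $(L-N)(L-P)=(NP)^2\Lambda/\mu^2$. So $L\le T_\Lambda$, which is the first condition. ∎

## B Lower Bound Analysis

### B.1 Test problems

Choose a set of *active* rows and columns. On these, let $g_j(x)=\lambda x^2/2$ and $\phi_i^*(y)=\gamma y^2/2$. Let all other functions be the indicator of $\{0\}$, and start those coordinates at zero. This is ridge regression on a submatrix, with $z^\star=0$.

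Put $e_i=d_i/(1+d_i)$ and $e_j'=d_j'/(1+d_j')$, and let $E,E'$ be the corresponding diagonal matrices. In this appendix, $B$ denotes the active part of the matrix with entries $\sqrt{e_ie_j'}A_{ij}/\mu$. Divide $y_i$ by $\sqrt{ne_i/\gamma}$ and $x_j$ by $\sqrt{e_j'/\lambda}$. The recursion becomes
$$a_t=B(x_t+\rho\Omega^{-1}v_{t-1})-Ey_t,\qquad b_t=-B^T(y_t+\Pi^{-1}u_t)-E'x_t,\tag{12}$$
with $u_t,v_t$ as before. We also consider its *undamped* version, in which $E=E'=0$.

If only $y_i$ is active, its mean square is multiplied by $1-\pi_i(2e_i-e_i^2)$ in each iteration. The same holds for $x_j$. Therefore
$$1/T\le\pi_i\min\{1,2e_i\},\qquad1/T\le\omega_j\min\{1,2e_j'\}.\tag{13}$$

The second-moment matrix of the state $(x_t,y_t,v_{t-1})$ evolves by a linear map that preserves positive semidefiniteness. Its spectral radius $R$ is continuous in the coefficients of (12). It equals the largest growth rate of the mean square over all initial states, since rank-one matrices span the symmetric matrices.

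**Lemma 3.** *The rate $R$ is attained from a state with $v_{-1}=0$, both for the test problems and for the undamped recursion with nonsingular $B$. In particular, $R\le r$ for every test problem.*

*Proof.* The states with growth rate at most a given number form a subspace. It is invariant under every one-step map of positive probability, and hence under their mean. Suppose it contains all states $(x,y,0)$. It is then the whole space as soon as $\mathbb Ev_0$ can take every value.

For a test problem, choose $y$ with $y-Ey+Bx=0$. Then $\mathbb Ev_0=-\Omega E'x$, with $x$ arbitrary. In the undamped case, $x=0$ gives $\mathbb Ev_0=-\Omega B^Ty$. ∎

**Lemma 4.** *If $R\le1$, with or without damping, then*
$$\big\|\operatorname{diag}(1-\pi_i/2)^{1/2}\,B\,\operatorname{diag}(\rho+\omega_j/2)^{1/2}\big\|_2\le1 .$$
*If this inequality fails, the mean of $(Bx_t,Bv_{t-1})$ grows exponentially from some state.*

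*Proof.* Take expectations in (12), and look for a solution proportional to $\zeta^t$ with real $\zeta\le-1$. Its amplitudes satisfy $(\zeta-1)y=\Pi a$ and $(\zeta-1)x=\Omega b$. In terms of $\bar y=y+a$ and $\bar x=x+\rho b/\zeta$, the equations become $\bar y=HB\bar x$ and $\bar x=H'B^T\bar y$. Here $H,H'$ are the positive diagonal matrices with
$$H_{ii}=\frac{1-\zeta-\pi_i}{1-\zeta-e_i\pi_i},\qquad H'_{jj}=\frac{\omega_j+\rho(1-1/\zeta)}{1-\zeta-e_j'\omega_j}.$$
A solution with $B\bar x\ne0$ exists whenever $\|H^{1/2}BH'^{1/2}\|_2=1$. This norm tends to zero as $\zeta\to-\infty$. At $\zeta=-1$ it is at least the norm in the statement. If the latter exceeds one, continuity gives a solution with $\zeta<-1$, and so $R\ge\zeta^2>1$. ∎

### B.2 Proof of the lower bound in Theorem 2

Suppose $T<\infty$. By (13), $T\ge\max\{n,p\}$. Let $B$ be the full matrix and $\Phi=\|B\|_F^2$. Again by (13),
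$$\Phi\ge\frac1{4T^2\mu^2}\sum_{i,j}\frac{A_{ij}^2}{\pi_i\omega_j}\ge\frac{\Gamma^2}{4T^2\mu^2}.$$
It therefore suffices to prove $\Phi<12$.

Repeatedly delete any row whose remaining squared norm is below $\pi_i\Phi/2$, and any column whose remaining squared norm is below $\omega_j\Phi/2$. The deleted squared entries total less than $\Phi$, so a nonzero submatrix $\hat B$ survives. Make it the active submatrix, and put $\kappa=\Phi/2-\|B\|_2^2$.

Because $I_t$ is a singleton, the conditional variance of $b_t$ over $I_t$ is
$$\sum_i\frac{\|\hat B_i\|^2}{\pi_i}a_{t,i}^2-\|\hat B^Ta_t\|^2\ge\kappa\|a_t\|^2 .$$
Similarly, $a_{t+1}$ depends on $J_t$ only through $\hat B\Omega^{-1}\mathbf 1_{J_t}(\rho b_t+\Omega b_t)$. For $\kappa\ge0$, its conditional variance is therefore at least $\kappa\rho^2\|b_t\|^2$.

If $\rho\kappa\ge1$, these two bounds give $|a_{t+1}|\ge|a_t|$. This contradicts convergence from a start with $a_0\ne0$. So $\rho\kappa<1$. Lemma 4 gives $\rho\|B\|_2^2\le2$. Hence $\rho\Phi<6$, and $\Phi<12$. ∎

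### B.3 Stationary moments under uniform sampling

Consider the undamped recursion with uniform sampling and $B=\sqrt\eta\,\hat A$, where $\hat A$ is a submatrix of $A$. Writing $\alpha=N-1$, it is
$$a_t=B(x_t+\theta v_{t-1}),\qquad b_t=-B^T(y_{t+1}+\alpha u_t).$$
Call $(\eta,\theta)$ *stable* if $R\le1$ for every submatrix.

**Proposition 1.** *A stable pair with $\eta>0$ and $\theta\ge0$ satisfies*
$$\eta\|A\|_2^2(2N-1)(2\theta+1)\le4NP,\tag{14}$$
$$\eta^2\|A\circ A\|_2^2\,\nu\nu'(N-1)\,\theta(\theta+1)\le P.\tag{15}$$
*Let $\beta$ be as in Theorem 4(a). Put $w=\eta\beta\min\{\nu,\nu'\}$, $X=\theta(\theta+\frac12)$ and $Y=\alpha(\alpha+\frac12)$. Then also*
$$N+P+(X+Y)w\le2(N+\theta)\Big(1-\frac{XYw^2}{NP}\Big).\tag{16}$$
*For (16), it is enough that $R\le1$ for that one submatrix.*

*Proof.* Inequality (14) is Lemma 4. The other two only become stronger as $\eta$ increases, so it suffices to prove them at a larger value of $\eta$.

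Fix $\hat A\ne0$. The reduced state $(\hat Ax_t,\hat A^Ty_t,\hat Av_{t-1})$ follows its own linear recursion, on a space that does not depend on $\eta$. Its second-moment spectral radius is at most one at the given $\eta$. By Lemma 4 it exceeds one for large $\eta$. Increase $\eta$ until it equals one.

In finite dimension, a linear map preserving a closed, pointed, full-dimensional convex cone has an eigenvector in that cone for its spectral radius [14, Chapter 1]. We can therefore start from a random state whose reduced second moments are constant in time and not all zero.

Stationarity of $(Bx)_i^2$ and $(B^Ty)_j^2$ gives
$$2\,\mathbb E(Bx_{t+1})_i(Bv_t)_i=\mathbb E(Bv_t)_i^2,\qquad2\,\mathbb E(B^Ty_{t+1})_j(B^Tu_t)_j=\mathbb E(B^Tu_t)_j^2 .\tag{17}$$
Dropping time indices, we obtain
$$\begin{aligned}\mathbb Ea_i^2&=\mathbb E(Bx)_i^2+\theta(\theta+1)\,\mathbb E(Bv)_i^2,\\ \mathbb Eb_j^2&=\mathbb E(B^Ty)_j^2+\alpha(\alpha+1)\,\mathbb E(B^Tu)_j^2.\end{aligned}$$
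In particular $|a|^2+|b|^2>0$, since otherwise the reduced state would vanish.

*Proof of (15).* View the nonzero entries of $A$ as the edges of a bipartite graph. Let $\hat A$ be a connected component that attains $\|A\circ A\|_2$. Applying (11) to single rows and columns gives
$$\mathbb Ea_i^2\ge\frac{\nu'\theta(\theta+1)}P\sum_jB_{ij}^2\,\mathbb Eb_j^2,\qquad\mathbb Eb_j^2\ge\nu(N-1)\sum_iB_{ij}^2\,\mathbb Ea_i^2 .$$
By connectivity, the top singular vectors of $B\circ B$ are strictly positive. Sum the two families of inequalities with these vectors as weights. At least one of the weighted sums is positive, and substituting one inequality into the other gives (15).

*Proof of (16).* Let $\hat A$ be the nonsingular submatrix, so that the full state is stationary. Put $Q=\mathbb E\langle u_t,Bx_t\rangle$. Stationarity of $\langle y,Bx\rangle$ gives $\mathbb E\langle y_{t+1},Bv_t\rangle=-Q$. Stationarity of $N\|y\|^2+P\|x\|^2$ gives
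$$|a|^2+|b|^2=-2\,\mathbb E\langle y_t,a_t\rangle-2\,\mathbb E\langle x_t,b_t\rangle=2(N+\theta)Q .\tag{18}$$
Hence $Q>0$. Next, $\mathbb E\langle a_t,Bx_t\rangle=NQ$ and $-\mathbb E\langle b_t,B^Ty_{t+1}\rangle=PQ$. Using (17) and then (11),
$$|a|^2=NQ+X|Bv|^2\ge NQ+\frac{Xw}P|b|^2,\qquad|b|^2=PQ+Y|B^Tu|^2\ge PQ+\frac{Yw}N|a|^2 .$$
Substitute each inequality into the other and add:
$$\Big(1-\frac{XYw^2}{NP}\Big)(|a|^2+|b|^2)\ge\big(N+P+(X+Y)w\big)Q .$$
Now (18) gives (16). ∎

### B.4 Proofs of Theorem 3(b), (c) and Remark 3

Fix $\Lambda$ in (7) and let $\mu\to0$. Then $e,e'\to0$, $\theta\to P$ and $ee'/\mu^2\to\eta:=1/(4NP\Lambda)$. Suppose $(\eta,P)$ is not stable. By continuity, some test problem has $R>1$ for all small $\mu$, and Lemma 3 gives exponential growth. It remains to show that stability implies the stated bounds.

Part (b) follows from (14) and (15) with $\theta=P$.

For (c), take $\hat A=A$. Then $\beta=n\bar\Lambda$ and $nw=\bar\Lambda/(4\Lambda)=s^2$. With $N=P=\theta=n$, inequality (16) becomes
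$$\Big(2-\frac1n+\frac1{2n^2}\Big)s^2+4\Big(1-\frac1n\Big)\Big(1-\frac1{4n^2}\Big)s^4\le2 .\tag{19}$$
Put $\chi=(1-1/n)s^2$. The left side of (19) is at least $2\chi+4\chi^2$. So $\chi\le1/2$, which is (c).

For Remark 3, the bilinear game is the undamped recursion itself. By Proposition 1 and Lemma 3, it diverges whenever (19) fails. For $n=2$, (19) reads $13s^2+15s^4\le16$, which fails for $s\ge0.83$. For fixed $s^2>1/2$, it fails for all large $n$. ∎

### B.5 Proof of Theorem 4

Let $\Lambda>\Lambda_{\rm tuned}$. Along some sequence $\mu\to0$, there are parameters with $T\le NP\sqrt\Lambda/\mu$. By (13), $e\ge N/(2T)$ and $e'\ge P/(2T)$. Hence
$$\eta:=ee'/\mu^2\ge1/(4NP\Lambda).$$
Lemmas 3 and 4 bound $\eta(2\theta+1)$ from above. So $(\eta,\theta)$ converges along a subsequence. Moreover, $ee'=O(\mu^2)$ while each factor is at least a constant times $\mu$, so $e,e'\to0$.

By continuity of $R$, the limiting pair is stable. It therefore satisfies (16), and $\Lambda\ge1/(4NP\eta)$.

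For (a), we may assume $w>0$. Since $X\ge\theta^2$ and $Y\ge\alpha^2$, inequality (16) implies
$$N+P-2\le(2\theta-\theta^2w)+(2\alpha-\alpha^2w)\le2/w .$$
This gives the stated lower bound on $\Lambda$.

For (b), take $\hat A=A$ and put $\psi=1+\theta/n\ge1$. Divide (16) by $n$ and use $2\psi\xi^2\ge2\xi-1/(2\psi)$ with $\xi=\sqrt{XY}\,w/n$. The result is
$$\frac wn\big(\sqrt X+\sqrt Y\big)^2\le\frac{(2\psi-1)^2}{2\psi}.$$
Since $\sqrt X+\sqrt Y\ge\theta+n-1\ge(n-1)\psi$,
$$\Big(1-\frac1n\Big)^2nw\le\frac{(2\psi-1)^2}{2\psi^3}\le\frac{16}{27},$$
where the maximum over $\psi\ge1$ is attained at $\psi=3/2$. Finally, $nw\ge\bar\Lambda/(4\Lambda)$. Letting $\Lambda$ decrease to $\Lambda_{\rm tuned}$ proves both parts. ∎

## References

[1] A. W. Yu, Q. Lin and T. Yang. Doubly stochastic primal-dual coordinate method for bilinear saddle-point problem. arXiv:1508.03390.

[2] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 2011.

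[3] Y. Zhang and L. Xiao. Stochastic primal-dual coordinate method for regularized empirical risk minimization. *JMLR* 18, 2017.

[4] A. Chambolle, M. J. Ehrhardt, P. Richtárik and C.-B. Schönlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. *SIAM J. Optim.* 28, 2018.

[5] Z. Qu and P. Richtárik. Coordinate descent with arbitrary sampling II: expected separable overapproximation. *Optim. Methods Softw.* 31, 2016.

[6] Y. Xiao and H. Liu. On the convergence of doubly stochastic primal-dual hybrid gradient method. arXiv:2605.17883.

[7] S. Banert, M. Upadhyaya and P. Giselsson. The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998.

[8] G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Math. Program.* 171, 2018.

[9] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

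[10] N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn and A. Gasnikov. Complexity of multiblock convex-concave saddle-point problems with general smooth coupling. arXiv:2610.12656.

[11] A. Alacaoglu, O. Fercoq and V. Cevher. Random extrapolation for primal-dual coordinate descent. *ICML*, 2020.

[12] O. L. V. Costa, M. D. Fragoso and R. P. Marques. *Discrete-Time Markov Jump Linear Systems.* Springer, 2005.

[13] P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review* 41, 1999.

[14] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences.* SIAM, 1994.
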